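\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,mdframed,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Oh}{\mathcal O}
\setlist[enumerate]{label=\arabic*)}

\title{Eliciting Truthful Feedback from Strategic Bradley--Terry Agents\\ under Any Payment Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mechanisms that learn costs from pairwise comparisons face agents who are noisy and strategic. Existing guarantees separate the two traits: a truthful agent answers by the Bradley--Terry model and ignores the consequences, while a deviating agent may act flawlessly. We study agents who apply the Bradley--Terry model to what each answer actually earns them, that is, who play a logit agent quantal response equilibrium. For such agents, VCG on learned costs does not converge to efficiency. We prove that a different questioning scheme implements \emph{every} allocation and payment rule, incentive compatible or not, up to error $\epsilon$. Up to logarithmic dependence on the size of the problem, it uses $\Oh(M+d\log(1/\epsilon))$ comparisons per agent, where $d$ is the feature dimension and $M$ is the gain from lying under the rule. It needs no prior and only a range for the rationality parameters. Consequently, efficiency, individual rationality and budget balance can be achieved together, the one-shot error decays exponentially in the number of queries, and welfare regret over $T$ rounds is $\Oh(\log T)$. The key step is to repeat one comparison with a fee for changing the answer, which amplifies a tiny preference exponentially. We prove matching lower bounds on the number of queries.
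\end{abstract}

\section{INTRODUCTION}
A grid operator who buys flexibility from households cannot expect them to write down cost functions. It can ask which of two offers they like better. The answers will be noisy, and they will be given by people who know that their answers determine their bills.

\citet{landolt} formalized this problem. They model the noise by the Bradley--Terry model, as an expression of bounded rationality, and they control incentives with Vickrey--Clarke--Groves (VCG) payments. Their truthful agent responds to the \emph{face value} of a query, meaning the utility difference between the two options displayed. They show that no other way of answering is much more profitable.

An agent who is both strategic and boundedly rational responds to something else, namely the effect of her answer on her final utility. When $K$ answers are pooled into one decision, that effect is far smaller than the face value, and her answers become nearly random. We show that the mechanism of \citet{landolt} then has a constant social cost gap for every $K$.

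One might expect such agents to be the hardest case, since they combine noise with incentive constraints. We prove that the planner can use the noise to remove the incentive constraints. How much an agent loses to her own future mistakes depends on her true costs, and she cannot misreport this loss. A suitable sequence of queries turns it into a penalty for every inaccurate report.

\subsection{Related work}
The closest work is \citet{landolt}. They obtain truthfulness, individual rationality and efficiency up to $\tilde\Oh(K^{-1/2})$ in a one-shot game, and up to $\tilde\Oh(T^{2/3})$ over $T$ rounds. Their multi-round scheme builds on \citet{kandasamy}, who consider numerical feedback. Among the open directions they list is overcoming the budget imbalance and revenue loss of VCG. With perfectly rational agents, these defects are unavoidable in general \citep{green,myerson}.

Our solution concept is the logit agent quantal response equilibrium of \citet{mckelvey}. \citet{ke} gives axioms for rationally anticipated mistakes. \citet{tumennasan} studies implementation in logit equilibrium in the limit of vanishing noise, where a monotonicity condition on the rule is necessary. We keep the noise fixed and need no such condition. Full surplus extraction is known with correlated types \citep{cremer}, against mean-based learners \citep{braverman}, and, recently, through multi-stage lotteries for buyers who violate expected utility \citep{neu1,neu2}. Our agents are risk neutral, their costs are arbitrary, and a single allocation suffices.

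We borrow several tools. The Boltzmann average is not a non-expansion \citep{littman}, and value iteration with it can have several fixed points \citep{asadi}. This is a pathology in reinforcement learning, and our amplifier is built on it. Carrying out a stated choice with small probability goes back to \citet{becker} and to virtual implementation \citep{abreu}. That weak stakes produce noisy answers is the flat-maximum critique of \citet{harrison}.

\subsection{Contributions}
\begin{itemize}
\item We give an algorithm that implements any rule in every logit equilibrium. With high probability, all answers used by the rule are sincere (Theorem~\ref{th:main}).
\item We deduce that efficiency and individual rationality are compatible with paying agents only their costs, and with exact budget balance (Theorem~\ref{th:rules}). In the multi-round game, regret is logarithmic (Theorem~\ref{th:multi}).
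\item We show that both terms in our query bound are necessary (Theorem~\ref{th:lower}). We also locate the boundary of the phenomenon: learning succeeds if agents regard any fixed positive share of their noise as error, and is impossible otherwise (Theorem~\ref{th:models}).
\end{itemize}
The fast rates concern agents who respond to real stakes. For face-value agents, the rate $K^{-1/2}$ cannot be improved.

\subsection{Notation}
Let $[d]=\{1,\dots,d\}$ and $\sigma(x)=1/(1+e^{-x})$. Logarithms are natural unless a base is shown. The norm $\|\cdot\|_\infty$ is the maximum norm of a vector or function.

\section{BACKGROUND AND PROBLEM FORMULATION}
A planner chooses an allocation $a$ from a compact set $\F$ and pays $p_i$ to each of $N$ agents. Agent $i$ has utility $u_i=p_i-c_i(a)$. The social cost is $J(a)=\sum_i c_i(a)$, and $a^*$ is a minimizer. Costs may have either sign.

\begin{assumption}\label{as:linear}
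Each cost is $c_i(a)=\langle\theta_i^*,\phi_i(a)\rangle$, where $\theta_i^*$ is private and $\|\theta_i^*\|\le B$. The known map $\phi_i:\F\to\mathbb R^d$ is continuous, its image spans $\mathbb R^d$, and $\|\phi_i(a)\|\le L$. There is $a_i^0\in\F$ with $\phi_i(a_i^0)=0$.
\end{assumption}
This assumption holds throughout, and we set $C=\max\{1,BL\}$. The allocation $a_i^0$ is the outside option of agent $i$. Its existence matters only for individual rationality, because subtracting a constant from $\phi_i$ changes no behavior.

\subsection{Allocation and payment rules}
A \emph{rule} $f$ maps a profile $\hat c=(\hat c_1,\dots,\hat c_N)$ of continuous functions $\F\to[-C,C]$ to an allocation and payments. We call $f$ \emph{$M$-manipulable} if
\[
u_i(f(\hat c_i,\hat c_{-i}))-u_i(f(\hat c_i^\circ,\hat c_{-i}))\le M
\]
for all $i$, $c_i$, $\hat c_i$, $\hat c_{-i}$ and all $\hat c_i^\circ$ with $\|\hat c_i^\circ-c_i\|_\infty\le1$. Every rule with payments in $[-P,P]$ is $(2P+2C)$-manipulable.

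Three rules serve as examples. Each selects a minimizer $\hat a$ of $\hat J=\sum_i\hat c_i$. Write $\hat J_{-i}=\hat J-\hat c_i$.
\begin{itemize}
\item \textbf{VCG} pays $\min_{a:\phi_i(a)=0}\hat J_{-i}(a)-\hat J_{-i}(\hat a)$. Up to a term she cannot affect, agent $i$ receives utility $-\hat J_{-i}(\hat a)-c_i(\hat a)$. Her gain is thus at most $2\|\hat c_i^\circ-c_i\|_\infty$, so $M=2$.
\item \textbf{Pay-as-bid} pays $\hat c_i(\hat a)$, and $M=4C$.
\item \textbf{Surplus sharing} pays $\hat c_i(\hat a)-\hat J(\hat a)/N$. These payments sum to zero, and $M=6C$.
\end{itemize}

\subsection{Preference model}
The planner interviews each agent in private. An interview is a tree of finite depth made of binary queries and observed chance moves. It does not depend on the other interviews, so the other agents' transcripts are independent of it. The allocation and the bounded payments may depend on all transcripts. Once the others' strategies are fixed, each leaf has an expected utility for the agent.

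\begin{definition}[Logit response]\label{def:logit}
The value of a leaf is its expected utility, and the value of a chance node is the mean value of its successors. At a query whose answers have values $V_0$ and $V_1$, an agent with rationality $\beta$ gives answer $1$ with probability
\[
\pi=\sigma\bigl(\beta(V_1-V_0)\bigr),
\]
and the query has value $V=\pi V_1+(1-\pi)V_0$. A \emph{logit equilibrium} is a profile in which every agent plays her logit response.
\end{definition}
This is the Bradley--Terry model applied to the true expected utilities of the two answers. By contrast, a \emph{face-value agent} applies it to the utilities of the two options displayed. The two coincide when there is one query and the chosen option is carried out. We will often use that adding a constant to all leaves of a subtree shifts its values by that constant and leaves behavior within it unchanged.

We assume $\beta_i\in[1,\bar\beta]$, where the lower end fixes the unit of money. Constants in $\Oh(\cdot)$ depend only on $\bar\beta$. In the main text, the planner uses $\beta_i$ for a single purpose, which is to compute a lump-sum rebate. Appendix~\ref{app:unknown} removes this requirement.

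\subsection{Problem formulation}
An answer is \emph{sincere} if it names an option with the higher true utility among the two displayed.
\begin{mdframed}
\textbf{Problem:} Which rules can be implemented when agents are noisy and strategic at once, and how many comparisons does this take?
\end{mdframed}

\section{ONE-SHOT GAME: ALGORITHM AND ANALYSIS}
The planner first asks for the prices at which an agent is indifferent between certain allocations. It then runs an audit that is expensive for her unless she really is indifferent.

\subsection{Algorithm components}\label{sec:components}
\paragraph{Parameters.} Appendix~\ref{app:map} fixes positive constants $b,\gamma,\rho,g_0,\mu$ that depend only on $\bar\beta$ and satisfy $b\ge8$, $g_0<1$ and $\mu\le g_0/128$. For a power of two $Z\ge4d$, set $h=\eta=Z^{-2}$ and
\begin{equation}\label{eq:param}
\begin{gathered}
n=\log_2(4Z^3),\qquad m_1=\Bigl\lceil\frac{\log(bZ^7)}{\log(1+\gamma)}\Bigr\rceil,\qquad R=d(n+m_1),\\
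m_2=\Bigl\lceil\frac{32}{g_0}\bigl(M+4+3R+\log(2Z^2)\bigr)\Bigr\rceil,\qquad m=m_1+m_2 .
\end{gathered}
\end{equation}
An interview has $K=R+m=\Oh(M+d\log Z)$ queries.

\paragraph{Cost estimation.} Choose $a_{i,1},\dots,a_{i,d}\in\F$ to maximize $|\det(\phi_i(a_{i,1}),\dots,\phi_i(a_{i,d}))|$. By Cramer's rule, $\phi_i(a)=\sum_l\lambda_{i,l}(a)\phi_i(a_{i,l})$ with $|\lambda_{i,l}(a)|\le1$. This is a barycentric spanner \citep{awerbuch}. It therefore suffices to learn the numbers $v_{i,l}=c_i(a_{i,l})$. We drop the index $i$ within an interview.

To \emph{bisect} an interval with midpoint $t$, the planner asks whether the agent prefers $a_l$ with payment $t$ to $a^0$ with no payment. It keeps the lower half if she does and the upper half otherwise. Intervals are closed on the left and open on the right. A coarse phase produces a vector $w$, which is passed to the rule. A fine phase refines $w$ to a vector of prices $q$, which is audited.

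\paragraph{Tickets.} A \emph{ticket} is a set $S\subseteq[d]$. For each $l\in S$, its holder agrees to supply $a_l$ at price $q_l$ in an event of probability $\eta$. The ticket is worth $\eta\sum_{l\in S}(q_l-v_l)$ to her. If her prices are accurate, she is almost indifferent between $S$ and its complement $S^c$.

\paragraph{Amplification.} The audit repeats one query: \emph{keep your ticket, or pay $b$ to exchange it for its complement?} A query with $V_0-V_1=z$ has value $V_0-g(z)$, where
\[
g(z)=z\,\sigma(-\beta z).
\]
Suppose that just after a query, holding one ticket is worth $D$ more than holding the other. At the query, the holder of the better ticket loses $g(b+D)$ and the holder of the worse ticket loses $g(b-D)$. Just before the query, the gap is therefore
\begin{equation}\label{eq:phi}
\Phi(D)=D+g(b-D)-g(b+D).
\end{equation}
Large mistakes are rare, so $g$ is eventually decreasing, and then $\Phi'(0)=1-2g'(b)>1$. For instance, $\beta b=2.4$ gives $\Phi'(0)\approx1.2$. Going backward through the last $m_1$ queries, a small gap grows exponentially until it has constant size.

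In the first $m_2$ queries of the audit, the planner also exchanges the ticket at random from time to time. This hardly affects an indifferent agent, but it imposes a constant loss per query once the gap is large. Let $A(e)$ be the value of the audit, counting only fees and the final ticket, when $e=q-v$.

\begin{lemma}\label{lem:audit}
Let $\|e\|_\infty\le4Z$. For the audit in Algorithm~\ref{alg:interview},
\[
A(e)\ge-1-m\mu\quad\text{if }\|e\|_\infty\le h2^{-m_1},\qquad
A(e)\le1-\frac{m_2g_0}{16}\quad\text{if }\|e\|_\infty\ge Z^{-5}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:audit}. Because the initial ticket is random, one audit checks all $d$ prices.

\paragraph{Rebate.} For $o\in[0,h)^d$, let $\Gamma(o)$ consist of the fine phase and the audit, started from the intervals $[0,h)$, with $v=o$ and no payoffs other than fees and the ticket. The rebate $\psi(\beta)$ is the expected total fee in $\Gamma(o)$ when $o$ is uniform. A random shift of the search intervals makes this the correct rebate for every cost function.

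\subsection{Algorithm}
Algorithm~\ref{alg:interview} is the interview and Algorithm~\ref{alg:oneshot} is the full mechanism. The \emph{side payment} $s_i$ is everything agent $i$ is paid outside the rule: her rebate, minus her fees, plus any test payment.

\begin{algorithm}[ht]
\caption{\textsc{Interview}}\label{alg:interview}
\begin{algorithmic}[1]
\State Draw $\xi$ uniformly from $[0,h)^d$. Set $I_l\gets[-2Z-\xi_l,\,2Z-\xi_l)$ for $l\in[d]$.
\State \emph{Coarse phase.} Bisect each $I_l$ $n$ times. Write the result as $I_l=[w_l,w_l+h)$.
\State \emph{Fine phase.} Bisect each $I_l$ $m_1$ more times. Let $q_l$ be its left endpoint.
\State \emph{Audit.} Draw $S\subseteq[d]$ uniformly.
\For{$k=m,m-1,\dots,1$}
\State If $k>m_1$, set $S\gets S^c$ with probability $\rho/2$, free of charge.
\State Ask the agent to keep $S$, or to pay $b$ and set $S\gets S^c$.
\EndFor
\State \Return $(w,q,S)$.
\end{algorithmic}
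\end{algorithm}

\begin{algorithm}[ht]
\caption{One-shot game: implementing a rule with audited feedback}\label{alg:oneshot}
\begin{algorithmic}[1]
\State \textbf{Input:} an $M$-manipulable rule $f$ and $\epsilon\in(0,1/2]$.
\State Let $Z$ be the least power of two with $Z\ge4NdC/\epsilon$ and $Z\ge bK$, where $K=R+m$.
\State Pay $\psi(\beta_i)$ to each agent $i$, and obtain $(w_i,q_i,S_i)$ from \textsc{Interview}.
\State Let $\hat c_i(a)$ be $\sum_l\lambda_{i,l}(a)\,h\lfloor w_{i,l}/h\rfloor$, clipped to $[-C,C]$.
\State Select each test $(i,l)\in[N]\times[d]$ with probability $\eta$, and no test otherwise.
\State Under test $(i,l)$, implement $a_{i,l}$ and pay $q_{i,l}$ to $i$ if $l\in S_i$, and implement $a_i^0$ if not.
\State If no test is selected, implement $f(\hat c)$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical guarantees}
\begin{theorem}\label{th:main}
For every $M$-manipulable rule $f$, Algorithm~\ref{alg:oneshot} asks each agent
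\[
K=\Oh\bigl(M+d\log(NdC/\epsilon)\bigr)
\]
queries, implements $f(\hat c)$ with probability at least $1-\epsilon$, and has a logit equilibrium. If agent $i$ plays her logit response, then for all costs and all strategies of the other agents:
\begin{enumerate}
\item \textbf{Truthfulness:} With probability at least $1-\epsilon$, all her coarse answers are sincere and $\|\hat c_i-c_i\|_\infty\le\epsilon$.
\item \textbf{Negligible side payments:} $|\E s_i|\le\epsilon$.
\end{enumerate}
\end{theorem}
The theorem applies to every equilibrium, and it places no incentive requirement on $f$. Manipulability costs only additional queries.

\paragraph{Proof idea.} Appendix~\ref{app:main} contains the proof. By Lemma~\ref{lem:audit}, a wrong coarse report loses order $m_2$ in the audit, while it gains at most $M$ from the rule. A logit agent accepts a loss of $\Delta$ in a tree of depth $R$ with probability at most $4^Re^{-\Delta}$. After a correct coarse report, the remaining game is $\Gamma(o)$ with $o$ uniform, so the rebate cancels the expected fees.

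\begin{theorem}\label{th:rules}
Let $\epsilon\in(0,1/2]$, and run Algorithm~\ref{alg:oneshot} with accuracy $\epsilon/(7N^2C)$. In each case below, every logit equilibrium satisfies, for all costs, \textbf{efficiency}, $\E J(a)-J(a^*)\le\epsilon$, and \textbf{individual rationality}, $\E u_i\ge-\epsilon$.
\begin{enumerate}
\item \textbf{Exponential convergence:} With VCG, $K=\Oh(d\log(NdC/\epsilon))$.
\item \textbf{No information rent:} With pay-as-bid, $K=\Oh(C+d\log(NdC/\epsilon))$, and the planner's expected total payment, side payments included, is at most $J(a^*)+\epsilon$.
\item \textbf{Budget balance:} Let $N\ge2$ and let all $a_i^0$ coincide. Use surplus sharing, and let agent $i+1$ (cyclically) fund $s_i$. Then $K$ is as in 2), and payments sum to zero in every realization.
\end{enumerate}
In 1) and 2), individual rationality holds for a logit agent whatever the others do.
\end{theorem}
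Part 1) gives error $NdC\,e^{-\Omega(K/d)}$. Part 3) covers bilateral trade, where perfectly rational agents face the impossibility of \citet{myerson}. There is no contradiction, because an agent who never erred would pay no fees and could lie freely. Appendix~\ref{app:other} shows how the VCG version accommodates such agents, and also face-value agents.

\section{MULTI-ROUND GAME: ALGORITHM AND ANALYSIS}
Now an allocation $a_t$ is needed in each of $T$ rounds, where $T$ is known, and each query takes one round. Agents care about their cumulative utility $U_i(T)$. Welfare regret is $R^w(T)=\sum_t(J(a_t)-J(a^*))$.

\subsection{Algorithm}
The interviews occupy the first $K$ rounds. Meanwhile the planner implements a fixed allocation and pays each agent $C$ per round. The other $T-K$ rounds form a single decision with costs $(T-K)c_i$. For this decision we use Theorem~\ref{th:rules} with VCG, cost bound $TC$ and $\epsilon=1/T$. These parameters determine $K=\Oh(d\log(NdCT))$.

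\subsection{Theoretical guarantees}
\begin{theorem}\label{th:multi}
For $T>K$, every logit equilibrium satisfies:
\begin{enumerate}
\item \textbf{Truthfulness:} Each agent's coarse answers are all sincere with probability at least $1-1/T$.
\item \textbf{Individual rationality:} $\E U_i(T)\ge-1/T$.
\item \textbf{Efficiency:} $\E R^w(T)=\Oh(NCd\log(NdCT))$.
\end{enumerate}
\end{theorem}
\begin{proof}
The fixed allocation and payments give each agent a nonnegative utility that does not depend on her answers. They cause regret at most $2NCK$. Apply Theorems~\ref{th:main} and~\ref{th:rules} to the remaining decision.
\end{proof}

\section{LOWER BOUNDS}
The next result shows that the terms $d\log(1/\epsilon)$ and $C$ in Theorem~\ref{th:rules} are optimal up to constant factors. The \emph{gap} of a mechanism is the supremum over costs of $\E J(a)-J(a^*)$. Proofs for this section are in Appendix~\ref{app:lower}.

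\begin{theorem}\label{th:lower}
Consider single-agent mechanisms with at most $K$ queries.
\begin{enumerate}
\item For $d\ge2$, there is an instance with $C=2$ on which the gap is at least $\frac14\,4^{-K/(d-1)}$, however the agent answers.
\item For $d=1$, $\beta=1$ and any $C\ge1$, there is an instance on which the guarantees of Theorem~\ref{th:rules}, part 2), require $K\ge(C/2-3\epsilon)/\log2$.
\end{enumerate}
\end{theorem}

Definition~\ref{def:logit} treats noise as error. If the noise instead reflects taste shocks that the agent enjoys, a query is worth an additional $H(\pi)/\beta$, where $H$ is the binary entropy. This is the dynamic logit model of \citet{rust}. To interpolate, let an \emph{$\alpha$-agent} answer with the probability $\pi$ of Definition~\ref{def:logit}, but value a query at
\[
V=\pi V_1+(1-\pi)V_0+\alpha H(\pi)/\beta,\qquad\alpha\in[0,1].
\]

\begin{theorem}\label{th:models}
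For every $\bar\alpha<1$, the truthfulness and efficiency guarantees of Theorems~\ref{th:main}--\ref{th:multi} hold for $\alpha$-agents with unknown $\alpha_i\in[0,\bar\alpha]$ and $\beta_i\in[1,\bar\beta]$. The constants now depend on $\bar\alpha$ as well, and the rebate can be any constant.

In contrast, let $N=1$, $\beta=1$, $\F=\{a^0,a^1\}$, $c(a^0)=0$ and $c(a^1)=\theta\in[-1,1]$. For every $K\ge1$:
\begin{enumerate}
\item For a face-value agent, every mechanism has gap at least $1/(4\sqrt K)$.
\item For $\alpha=0$, every mechanism without payments has gap at least $1/6$.
\item For $\alpha=1$, every mechanism has gap at least $\sigma(-1)>1/4$.
\end{enumerate}
\end{theorem}
VCG payments vanish when $N=1$, so part 2) applies to the one-shot algorithm of \citet{landolt}. Adding $1$ to both costs makes them nonnegative, as in their model, and does not affect the proof.

\section{CONCLUSION}
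When strategic agents follow the Bradley--Terry model, every rule can be implemented. Their costs can also be learned exponentially faster than those of agents who take queries at face value.

The result relies on the full strength of the equilibrium concept, since agents must correctly anticipate their own errors even when final stakes are tiny. It can therefore also be read as a warning that this standard model leaves no incentive constraints once long interviews are allowed. Our constants are large and have not been optimized. Individual rationality holds in expectation, and realized fees can be substantial. It remains open what can be implemented with limited foresight or limited liability.

\begin{thebibliography}{99}\small
\bibitem[Abreu and Matsushima(1992)]{abreu} D.~Abreu and H.~Matsushima. Virtual implementation in iteratively undominated strategies: Complete information. \emph{Econometrica}, 60, 1992.
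\bibitem[arXiv:2612.38125(2026)]{neu1} Mechanism design beyond expected utility: Dynamic (in)consistency and full surplus extraction. arXiv:2612.38125, 2026.
\bibitem[arXiv:2612.32731(2026)]{neu2} A note on robust full-surplus extraction with non-expected-utility buyers. arXiv:2612.32731, 2026.
\bibitem[Asadi and Littman(2017)]{asadi} K.~Asadi and M.~L. Littman. An alternative softmax operator for reinforcement learning. \emph{ICML}, 2017.
\bibitem[Awerbuch and Kleinberg(2008)]{awerbuch} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74, 2008.
\bibitem[Becker et~al.(1964)]{becker} G.~M. Becker, M.~H. DeGroot, and J.~Marschak. Measuring utility by a single-response sequential method. \emph{Behavioral Science}, 9, 1964.
\bibitem[Braverman et~al.(2018)]{braverman} M.~Braverman, J.~Mao, J.~Schneider, and S.~M. Weinberg. Selling to a no-regret buyer. \emph{EC}, 2018.
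\bibitem[Cr\'emer and McLean(1988)]{cremer} J.~Cr\'emer and R.~P. McLean. Full extraction of the surplus in Bayesian and dominant strategy auctions. \emph{Econometrica}, 56, 1988.
\bibitem[Green and Laffont(1979)]{green} J.~Green and J.-J. Laffont. \emph{Incentives in Public Decision-Making}. North-Holland, 1979.
\bibitem[Harrison(1989)]{harrison} G.~W. Harrison. Theory and misbehavior of first-price auctions. \emph{American Economic Review}, 79, 1989.
\bibitem[Kandasamy et~al.(2023)]{kandasamy} K.~Kandasamy, J.~E. Gonzalez, M.~I. Jordan, and I.~Stoica. VCG mechanism design with unknown agent values under stochastic bandit feedback. \emph{JMLR}, 24, 2023.
\bibitem[Ke(2018)]{ke} S.~Ke. Rational expectation of mistakes and a measure of error-proneness. \emph{Theoretical Economics}, 13, 2018.
\bibitem[Landolt et~al.(2026)]{landolt} L.~Landolt, A.~Maddux, A.~Schlaginhaufen, S.~Vaishampayan, and M.~Kamgarpour. Eliciting truthful feedback for preference-based learning via the VCG mechanism. \emph{AISTATS}, 2026. arXiv:2510.17285.
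\bibitem[Littman(1996)]{littman} M.~L. Littman. \emph{Algorithms for Sequential Decision Making}. PhD thesis, Brown University, 1996.
\bibitem[McKelvey and Palfrey(1998)]{mckelvey} R.~D. McKelvey and T.~R. Palfrey. Quantal response equilibria for extensive form games. \emph{Experimental Economics}, 1, 1998.
\bibitem[Myerson and Satterthwaite(1983)]{myerson} R.~B. Myerson and M.~A. Satterthwaite. Efficient mechanisms for bilateral trading. \emph{Journal of Economic Theory}, 29, 1983.
\bibitem[Rust(1987)]{rust} J.~Rust. Optimal replacement of GMC bus engines: An empirical model of Harold Zurcher. \emph{Econometrica}, 55, 1987.
\bibitem[Tumennasan(2013)]{tumennasan} N.~Tumennasan. To err is human: Implementation in quantal response equilibria. \emph{Games and Economic Behavior}, 77, 2013.
\end{thebibliography}

\appendix
\section*{Supplementary Material}

\section{Technical results}\label{app:tech}
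All lemmas are proved for $\alpha$-agents with $\alpha\in[0,\bar\alpha]$, $\bar\alpha<1$ and $\beta\in[1,\bar\beta]$. Definition~\ref{def:logit} is the case $\bar\alpha=0$.

\subsection{The amplification map}\label{app:map}
We have $H(\sigma(x))=\log(1+e^{-x})+x\sigma(-x)$. Hence a query with $V_0-V_1=z$ has value $V_0-g(z)$, where
\begin{align*}
g(z)&=(1-\alpha)z\sigma(-\beta z)-\tfrac{\alpha}{\beta}\log(1+e^{-\beta z}),\\
g'(z)&=\sigma(-\beta z)\bigl[1-(1-\alpha)\beta z\,\sigma(\beta z)\bigr].
\end{align*}
In particular, $g(0)\le0$, $g(z)\to0$ as $z\to\infty$, and $g'\le1/2$ on $[0,\infty)$.

Let $z_0=4/(1-\bar\alpha)$. For $z\ge z_0$, the bracket lies in $[-\beta z,-1]$. Since $xe^{-x}$ decreases for $x\ge1$, we obtain
\begin{equation}\label{eq:tail}
-ze^{-z}\le g'(z)\le-\sigma(-\bar\beta z),\qquad
0<\int_z^\infty\sigma(-\bar\beta t)\,dt\le g(z)\le ze^{-z}\qquad(z\ge z_0).
\end{equation}
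Define $g_0=\int_{z_0}^\infty\sigma(-\bar\beta t)\,dt\in(0,1)$. Let $b$ be the least integer with $b\ge2z_0$ and
\[
\mu:=(b-1)e^{1-b}\le\frac{g_0}{16b}.
\]
Set $\gamma=\sigma(-\bar\beta b)$, $\rho=g_0/(2b)$ and $\Lambda=b-z_0$. Then $b\ge8$, $\mu\le g_0/128$, $2\mu\le\rho$ and $\Lambda\ge b/2$. By \eqref{eq:tail}, $0<g\le\mu$ and $-\mu\le g'<0$ on $[b-1,\infty)$.

\begin{lemma}\label{lem:map}
The map $\Phi$ in \eqref{eq:phi} is increasing on $[0,b]$ and sends this interval into itself. Moreover:
\begin{enumerate}[label=(\alph*)]
\item If $0\le D\le1$, then $\Phi(D)\le2D$ and $(1-\rho)\Phi(D)\le D$.
\item If $0\le D\le b$, then $\Phi(D)\ge\min\{(1+\gamma)D,\Lambda\}$.
\item If $\Lambda\le D\le b$, then $(1-\rho)\Phi(D)\ge\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $[0,b]$ we have $\Phi'(D)=1-g'(b-D)-g'(b+D)\ge1/2$. Also $\Phi(0)=0$ and $\Phi(b)=b+g(0)-g(2b)\le b$. For the remaining claims, note that
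\[
\Phi(D)-D=\int_{b-D}^{b+D}(-g'(z))\,dz.
\]
For $D\le1$ the integral is at most $2\mu D\le\rho D$, which gives (a).

For $D\le\Lambda$ the integrand is positive, and it is at least $\gamma$ on $[b-D,b]$. So $\Phi(D)\ge(1+\gamma)D$. Monotonicity extends this to (b).

Finally, $\Phi(\Lambda)=\Lambda+g(z_0)-g(b+\Lambda)\ge\Lambda+g_0/2$. Since $\Lambda+g_0/2\le b$, we get $(1-\rho)\Phi(\Lambda)\ge\Lambda+g_0/2-\rho b=\Lambda$. Monotonicity gives (c).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:audit}}\label{app:audit}
\begin{proof}
Fix the pair $\{S,S^c\}$, and let $X_0\ge Y_0$ be the final values of its two tickets. Then
\[
D_0:=X_0-Y_0=\eta|\langle r,e\rangle|,
\]
where $r_l=1$ for $l\in S$ and $r_l=-1$ otherwise. Each of $|X_0|$, $|Y_0|$ and $D_0$ is at most $4Zd\eta\le1$.

Let $X_k$ and $Y_k$ be the values of holding these tickets at the start of iteration $k$, and let $D_k=X_k-Y_k$. Just before the query of that iteration, the values are
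\[
\tilde X_k=X_{k-1}-g(b+D_{k-1}),\qquad\tilde Y_k=Y_{k-1}-g(b-D_{k-1}).
\]
Their difference is $\Phi(D_{k-1})$. Put $\rho_k=0$ for $k\le m_1$ and $\rho_k=\rho$ otherwise. Averaging over the free exchange gives
\begin{equation}\label{eq:rec}
X_k=\tilde X_k-\tfrac{\rho_k}2\Phi(D_{k-1}),\qquad
Y_k=\tilde Y_k+\tfrac{\rho_k}2\Phi(D_{k-1}),\qquad
D_k=(1-\rho_k)\Phi(D_{k-1}).
\end{equation}
Thus $D_k\in[0,b]$ for all $k$, and $X_k$ is nonincreasing in $k$. The two tickets are equally likely to be drawn, so $A(e)=\E_S[(X_m+Y_m)/2]$.

\emph{Accurate prices.} If $\|e\|_\infty\le h2^{-m_1}$, then $D_0\le2^{-m_1}$. By Lemma~\ref{lem:map}(a), the gap at most doubles in each of the first $m_1$ steps and does not grow afterward. So $D_k\le1$ for all $k$. By \eqref{eq:rec}, the mean $(X_k+Y_k)/2$ then falls by at most $\mu$ per step. Hence $A(e)\ge-1-m\mu$.

\emph{Inaccurate prices.} Suppose $|e_l|\ge Z^{-5}$. Changing the sign of $r_l$ changes $\langle r,e\rangle$ by $2|e_l|$. Therefore $D_0\ge Z^{-7}$ with probability at least $1/2$ over $S$.

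On this event, Lemma~\ref{lem:map}(b) and the choice of $m_1$ give $D_{m_1}\ge\Lambda$. Part (c) gives $D_k\ge\Lambda$ for all $k\ge m_1$. In each of the $m_2$ steps with $k>m_1$, the value $X_k$ therefore falls by at least $\rho\Lambda/2\ge g_0/8$. So $X_m\le1-m_2g_0/8$.

Off this event, $X_m\le X_0\le1$. Since $Y_m\le X_m$, the bound follows.
\end{proof}

\subsection{Choice in a tree}
\begin{lemma}\label{lem:tree}
The value of a query is at least $\max\{V_0,V_1\}-(\log2)/\beta$. In a tree of $R$ successive queries with no chance moves, the probability of ending at a node whose value is at least $\Delta\ge0$ below that of the best end node is at most $4^Re^{-\Delta}$.
\end{lemma}
\begin{proof}
Let $\bar V=\beta^{-1}\log(e^{\beta V_0}+e^{\beta V_1})$. Then $\bar V=\pi V_1+(1-\pi)V_0+H(\pi)/\beta$, so $\bar V-(\log2)/\beta\le V\le\bar V$. This proves the first claim.

Answer $y$ has probability $e^{\beta(V_y-\bar V)}\le e^{\beta(V_y-V)}$. Multiplying along a path, an end node of value $Q$ has probability at most $e^{\beta(Q-V_{\rm root})}$. The first claim gives $V_{\rm root}\ge Q_{\max}-R(\log2)/\beta$. Each end node in question thus has probability at most $2^Re^{-\beta\Delta}\le2^Re^{-\Delta}$, and there are at most $2^R$ of them.
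\end{proof}

\subsection{The interview}
For $v\in[-Z,Z]^d$ and a shift $\xi$, let $w^\circ$ be the unique coarse report with $v\in w^\circ+[0,h)^d$. All answers leading to $w^\circ$ are sincere. The offset $o=v-w^\circ$ is uniform on $[0,h)^d$, because $o_l\equiv v_l+2Z+\xi_l\pmod h$.

\begin{lemma}\label{lem:interview}
Let $v\in[-Z,Z]^d$, and suppose the agent's value at the end of the interview is
\begin{equation}\label{eq:form}
W(w)+\eta\sum_{l\in S}(q_l-v_l)-\text{\rm fees}.
\end{equation}
Assume that $W$ is bounded and that, for every shift and every coarse report $w$,
\begin{equation}\label{eq:outside}
W(w)-W(w^\circ)\le M+2+R+m\mu.
\end{equation}
Then $\Pr(w\ne w^\circ)\le Z^{-2}$ and $|\E[\text{\rm fees}]-\psi|\le mbZ^{-2}$, where $\psi$ is her expected total fee in $\Gamma(o)$ for uniform $o$.
\end{lemma}
The slack in \eqref{eq:outside} beyond $M$ is used in Appendix~\ref{app:unknown}.

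\begin{proof}
Call a shift good if $o_l\in[Z^{-5},h-Z^{-5}]$ for all $l$. A shift fails to be good with probability at most $2dZ^{-3}\le Z^{-2}/2$.

Fix a good shift. The coarse and fine phases form a tree of depth $R$ without chance moves. Its end nodes have values $W(w)+A(q-v)$, and always $\|q-v\|_\infty\le4Z$. One end node has $w=w^\circ$ and $\|q-v\|_\infty\le h2^{-m_1}$. Every end node with $w\ne w^\circ$ has some $q_l$ outside $[w_l^\circ,w_l^\circ+h)$, so $\|q-v\|_\infty\ge Z^{-5}$. By Lemma~\ref{lem:audit} and \eqref{eq:outside}, its value is below the best one by at least
\[
\frac{m_2g_0}{16}-2m\mu-M-4-R\ \ge\ \frac{m_2g_0}{32}-M-4-R\ \ge\ 2R+\log(2Z^2).
\]
Here we used $m\le2m_2$, $\mu\le g_0/128$ and \eqref{eq:param}. By Lemma~\ref{lem:tree}, such nodes have total probability at most $4^Re^{-2R}Z^{-2}/2\le Z^{-2}/2$. This proves the first claim.

Now take any shift. If $w=w^\circ$, the remaining tree is $\Gamma(o)$ with the constant $W(w^\circ)$ added to every leaf. The conditional expected fee is then the expected fee $F(o)$ of $\Gamma(o)$. Since $\psi=\E F(o)$,
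\[
\E[\text{fees}]-\psi=\E\bigl[\mathbf 1\{w\ne w^\circ\}(\text{fees}-F(o))\bigr].
\]
Both the fees and $F(o)$ lie in $[0,mb]$, which proves the second claim.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
\begin{proof}
\textbf{Number of queries.} Since $K=\Oh(M+d\log Z)$, the condition $Z\ge bK$ holds once $Z$ exceeds a constant multiple of $M+d^2$. Thus $\log Z=\Oh(\log(NdC/\epsilon)+\log(1+M))$. The bound on $K$ follows from $d\log(1+M)\le d\log d+1+M$. A test is selected with probability $Nd\eta\le\epsilon$.

\textbf{Truthfulness.} Fix the strategies of the other agents. Their transcripts are independent of agent $i$'s. Her expected utility at a leaf therefore has the form \eqref{eq:form}, with
\[
W(w)=(1-Nd\eta)\,\E_{\hat c_{-i}}\bigl[u_i(f(\hat c_i,\hat c_{-i}))\bigr]+\text{const}.
\]
The constant comprises the rebate and her expected cost under the tests of other agents. Neither depends on her transcript.

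If $w=w^\circ$, each number $h\lfloor w_l/h\rfloor$ is within $2h$ of $v_l$. The spanner coefficients lie in $[-1,1]$, and clipping cannot increase the error. So
\[
\|\hat c_i-c_i\|_\infty\le2dh\le\epsilon\le1.
\]
Since $f$ is $M$-manipulable, \eqref{eq:outside} holds. Also $|v_l|\le C\le Z$. Lemma~\ref{lem:interview} gives $\Pr(w\ne w^\circ)\le Z^{-2}\le\epsilon$.

\textbf{Side payments.} By Lemma~\ref{lem:interview} and $mb\le Z$, the rebate and the expected fees differ by at most $1/Z$. As $|q_l|\le3Z$, the expected test payment has absolute value at most $3d/Z$. Hence $|\E s_i|\le4d/Z\le\epsilon$.

\textbf{Existence.} Each $\hat c_i$ takes values in a fixed finite set. Under independent strategies, agent $i$'s logit response depends on the others only through the laws of the $\hat c_j$, $j\ne i$. For each shift, her answer probabilities are continuous in these laws, by backward induction. By dominated convergence, so is the law of $\hat c_i$. Brouwer's theorem gives a fixed point on the product of simplices, and the corresponding responses form a logit equilibrium.
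\end{proof}

\section{Proof of Theorem~\ref{th:rules}}
\begin{proof}
Let $\epsilon'=\epsilon/(7N^2C)$. The query bounds follow from the values of $M$. In case 3), funding $s_{i-1}$ adds a constant to agent $i$'s expected utility at every leaf, so Theorem~\ref{th:main} still applies.

\textbf{Efficiency.} Let $\mathcal E$ be the event that no test is selected and all estimates are $\epsilon'$-accurate. Then $\Pr(\mathcal E^c)\le(N+1)\epsilon'$. On $\mathcal E$,
\[
J(\hat a)\le\hat J(\hat a)+N\epsilon'\le\hat J(a^*)+N\epsilon'\le J(a^*)+2N\epsilon'.
\]
Always $J(a)-J(a^*)\le2NC$. The expected difference is thus at most
\begin{equation}\label{eq:total}
2N\epsilon'+2NC(N+1)\epsilon'\le6N^2C\epsilon'\le\epsilon.
\end{equation}

\textbf{Individual rationality.} By construction, $\hat c_i(a)=0$ whenever $\phi_i(a)=0$. It follows that each rule pays at least $\hat c_i(\hat a)$. For VCG, this is because $\min_{a:\phi_i(a)=0}\hat J_{-i}(a)\ge\hat J(\hat a)$. For surplus sharing, it is because $\hat J(\hat a)\le\hat J(a^0)=0$.

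Excluding side payments, agent $i$'s utility is therefore at least $-\epsilon'$ with probability at least $1-2\epsilon'$. It is always at least $-2NC$. Adding $s_i$ gives
\[
\E u_i\ge-\epsilon'-4NC\epsilon'-\epsilon'\ge-6NC\epsilon'.
\]
This uses nothing about the other agents' behavior. In case 3), funding $s_{i-1}$ costs at most another $\epsilon'$ in equilibrium.

\textbf{Payments.} Under pay-as-bid, the rule pays a total of $\hat J(\hat a)\le J(a^*)+N\epsilon'$ on $\mathcal E$. Otherwise it pays at most $NC\le J(a^*)+2NC$. Side payments add at most $N\epsilon'$ in expectation. The expected excess over $J(a^*)$ is again bounded by \eqref{eq:total}. In case 3), the rule's payments sum to zero, and every side payment is a transfer between two agents.
\end{proof}

\section{Proofs of Theorems~\ref{th:lower} and~\ref{th:models}}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{th:lower}]
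1) We use a standard counting argument. Let $\F$ be the unit sphere in $\mathbb R^d$, let $\phi(a)=a-a^0$ for a fixed $a^0\in\F$, and draw $\theta$ uniformly from the sphere. Then $J(a)-J(a^*)=\|a+\theta\|^2/2$.

For $r\le1$, the points within distance $r$ of a given point form a cap whose angular radius is below $\pi/2$ and has sine at most $r$. Its normalized measure is at most
\[
\frac{\int_0^r t^{d-2}(1-t^2)^{-1/2}\,dt}{2\int_0^1t^{d-2}(1-t^2)^{-1/2}\,dt}\le\frac{r^{d-1}}2.
\]
Fix all of the planner's randomness, which is independent of $\theta$. At most $2^K$ allocations can then result. Take $r=2^{-K/(d-1)}$. With probability at least $1/2$, none of them is within $r$ of $-\theta$. The gap is thus at least $r^2/4$.

2) Let $\F=\{a^0,a^1\}$, $c(a^0)=0$ and $c(a^1)=\theta\in[-C,C]$. Efficiency forces type $\theta=-C/2$ to receive $a^1$ with probability at least $1-2\epsilon/C$. Her expected utility is at least $-\epsilon$. By copying her strategy, type $-C$ would earn at least $-\epsilon+(C/2-\epsilon)$.

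The first claim of Lemma~\ref{lem:tree} and induction show that a logit response earns within $K\log2$ of the best strategy. So type $-C$ earns at least $C/2-2\epsilon-K\log2$. On the other hand, her expected payment is at most $J(a^*)+\epsilon$ and her cost is at least $J(a^*)$, so she earns at most $\epsilon$. Rearranging proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:models}]
Appendix~\ref{app:tech} covers all $\alpha\le\bar\alpha$, and its constants depend only on $\bar\alpha$ and $\bar\beta$. The proofs of existence, truthfulness and efficiency use neither $\alpha=0$ nor the amount of the rebate. This gives the positive statement.

1) Compare $\theta=\pm t$ with $t=K^{-1/2}$. A query displays two lotteries over allocations and payments, so its face value is affine in $\theta$ with slope in $[-1,1]$. The log-odds of an answer differ by at most $2t$ between the two types. Since $\sigma'\le1/4$, each answer contributes at most $(2t)^2/8$ to the Kullback--Leibler divergence, and the total is at most $1/2$. By Pinsker's inequality, the outcome laws are within total variation distance $1/2$. One type therefore receives the wrong allocation with probability at least $1/4$, at a loss of $t$.

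2) Under uniformly random answers, one allocation has probability at most $1/2$. Choose $\theta\in\{-1,1\}$ so that it is the optimal one. Shift utilities so that it has utility $0$ and the other has utility $-1$. All values then lie in $[-1,0]$.

A query with answer values $y\pm x$, where $|x|\le1/2$, has value $V=y+x\tanh x$. We have
\[
e^{4x\tanh x}\le e^{4x^2}\le1+8x^2\le\cosh(4x),
\]
so $e^{4V}\le(e^{4V_0}+e^{4V_1})/2$. Jensen's inequality gives the corresponding bound at chance nodes. By induction, $e^{4V_{\rm root}}$ is at most the mean of $e^{4u}$ under uniformly random answers, which is at most $(1+e^{-4})/2$. Hence the gap is at least
\[
-V_{\rm root}\ge\tfrac14\log\frac{2}{1+e^{-4}}>\frac16.
\]

3) Treat any final randomization as a chance node. At each node, let $x(\theta)$ be the probability of ending with $a^1$ and let $V(\theta)$ be the value. We show by induction that
\[
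V'=-x,\qquad|x'|\le x(1-x).
\]
Both statements hold at leaves. They pass through chance nodes by linearity and by concavity of $x(1-x)$.

At a query, $\alpha=1$ gives $V=\log(e^{V_0}+e^{V_1})$. So $V'=-\pi x_1-(1-\pi)x_0=-x$, and $\pi'=-\pi(1-\pi)(x_1-x_0)$. Therefore
\[
|x'|\le\pi x_1(1-x_1)+(1-\pi)x_0(1-x_0)+\pi(1-\pi)(x_1-x_0)^2=x(1-x).
\]
At the root, either $x$ is identically $0$ or $1$, or its log-odds are $1$-Lipschitz in $\theta$. In both cases, $x(-1)>\sigma(1)$ implies $x(1)>\sigma(-1)$. The gap is at least $\max\{1-x(-1),x(1)\}\ge\sigma(-1)$.
\end{proof}

\section{Unknown rationality parameter}\label{app:unknown}
We show that Theorems~\ref{th:main}--\ref{th:multi} hold in full when the planner knows only that $\beta_i\in[1,\bar\beta]$. The planner elicits the rebate as one more cost. Here $\alpha=0$.

\paragraph{Modified algorithm.} Index the items by $0,1,\dots,d$, compute \eqref{eq:param} with $d+1$ in place of $d$, and require $Z\ge20NdC/\epsilon$ and $Z\ge b(R+m)$. Define the \emph{practice game} as follows. The planner announces a fresh uniform $o'\in[0,h)^{d+1}$ and plays $\Gamma(o')$ with the agent, charging the fees and paying the value of the final ticket in cash. This game involves only money, and running it requires no knowledge of $\beta$.

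Let $v_0$ be minus the agent's value of the practice game. Queries for item $0$ ask whether she would play this game for a payment $t$. If her final ticket contains $0$, then with probability $\eta$ she receives $q_0$ and plays the practice game in private. This at most doubles the number of queries. Her rebate is $w_0$, clipped to $I=[-1,\,1+R+m\mu]$.

\paragraph{Truthfulness.} The value of $\Gamma(o')$ is at most $1$. By Lemmas~\ref{lem:audit} and~\ref{lem:tree}, it is at least $-1-m\mu-R$. Hence $v_0\in I\subseteq[-Z,Z]$.

Holding item $0$ adds $\eta(q_0-v_0)$ to the agent's value, so \eqref{eq:form} holds with $d+1$ items. The rebate varies by at most $2+R+m\mu$, so \eqref{eq:outside} holds too. Lemma~\ref{lem:interview} shows that all $d+1$ coarse reports are correct with probability at least $1-Z^{-2}$.

\paragraph{Side payments.} The quantity $v_0$ equals $\psi$ minus the expected ticket value in the practice game. So $|v_0-\psi|\le4(d+1)/Z$. The expected rebate is within $h+2Z\cdot Z^{-2}\le3/Z$ of $v_0$. The expected fees of the interview are within $1/Z$ of $\psi$. Transfers from item $0$ contribute at most $\eta(3Z+mb+1)\le5/Z$ in absolute value, and test payments at most $3d/Z$. In total,
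\[
|\E s_i|\le(7d+13)/Z\le\epsilon.
\]
The rest of the proofs is unchanged.

\section{Other kinds of agents}\label{app:other}
\paragraph{Perfectly rational agents.} Let $f$ be VCG in Algorithm~\ref{alg:oneshot}. Consider the strategy that reports $w^\circ$ and never pays a fee. A deviation gains at most $4dh$ from the rule and at most $8d/Z$ from the ticket. This strategy is therefore $3\epsilon$-dominant.

\paragraph{Face-value agents.} Repeat each coarse query an odd number $\nu$ of times and follow the majority. Set $R=d(\nu n+m_1)$ in \eqref{eq:param}. The proof of Lemma~\ref{lem:interview} is unchanged, so a logit agent still reports $w^\circ$ with probability at least $1-Z^{-2}$.

For a face-value agent, use $\sigma(x)\ge1/2+x/5$ on $[0,1]$ and Hoeffding's inequality. With $\nu=\Oh(d^2\epsilon^{-2}\log(dn/\epsilon))$, all majorities at midpoints at least $\epsilon/d$ from $v_l$ are correct with probability at least $1-\epsilon$. In that case $|w_l-v_l|\le\epsilon/d+h$ for all $l$, and $\|\hat c_i-c_i\|_\infty\le2\epsilon$. One mechanism with $\tilde\Oh(M+d^3/\epsilon^2)$ queries thus learns the costs of both kinds of agents without being told which kind it faces.

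\end{document}
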